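# The restricted eigenvalue threshold for higher-order interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strong hierarchy, a regression model with $s$ terms may contain interactions of order up to $\log_2 s$. We determine how many observations the restricted eigenvalue condition needs when such orders are allowed. For $p\ge s$ independent copies of an unbounded covariate and interactions up to order $\delta\log s$, the threshold is $s^{1+\alpha(\delta)+o(1)}\log p$, where $\alpha(\delta)>0$ is given by a one-dimensional entropy formula. For standard normal covariates and no restriction on the order, the exponent of $s$ is
$$\frac{2-\gamma}{\log 2}=2.0526\ldots,$$
where $\gamma$ is Euler's constant. Above the threshold, a convex hierarchical penalty attains the $\ell_1$ rate $s\sqrt{\log p_1/n}$, with $p_1$ the number of candidate terms. Below it, the restricted eigenvalue tends to zero although the population Gram matrix is the identity, and no method recovers all hierarchical models stably. In the normal case just described, the penalized estimator loses its $\ell_2$ rate at the same point. For correlated normal covariates, the worst-case exponent is $1+2\delta$.

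**Keywords:** entropy; hierarchical variable selection; hypercontractivity; interaction models; restricted eigenvalue condition; sample size

## 1. Introduction

Consider $n$ independent observations of a response $Y_i$ and a covariate vector $X_i=(X_{i1},\ldots,X_{ip})^T$. For $A\subseteq[p]=\{1,\ldots,p\}$, put $Z_{iA}=\prod_{j\in A}X_{ij}$. Let $\mathcal I$ be the family of sets with $|A|\le D$, including the empty set, and let $p_1=|\mathcal I|$. The interaction model of order $D$ is
$$\mathbb Y=\mathbb Z\beta+\varepsilon,\qquad \mathbb Z=(Z_{iA})\in\mathbb R^{n\times p_1}. \tag{1.1}$$
Error bounds for penalized estimators of a sparse $\beta$ usually rest on the restricted eigenvalue (RE) condition of Bickel, Ritov and Tsybakov [3]. With $s$ main effects and well-conditioned Gaussian or sub-Gaussian covariates, a sample size of order $s\log p$ is enough for it (Raskutti, Wainwright and Yu [18], Rudelson and Zhou [19]).

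Interaction models are commonly required to obey strong hierarchy: a term $A$ may be present only if all its subsets are. Convex penalties for this purpose were proposed by Zhao, Rocha and Yu [24], Radchenko and James [17] and Bien, Taylor and Tibshirani [4]. For $D=2$, Zhao and Leng [23] proved that these penalties give the $\ell_1$ rate $s\sqrt{\log p_1/n}$, and they verified the RE condition for $n$ of order $(s\log p)^3$. They left open whether their results carry over to higher orders. Oracle inequalities and minimax rates for two-way models were obtained by She, Wang and Jiang [20] and Ye and Yang [22].

Hierarchy itself limits the order, since a term of order $D$ brings $2^D$ terms with it. It is therefore natural to impose no other limit and to ask how large $n$ must be. The lower tail bounds of Oliveira [16] and Lecué and Mendelson [13] give sufficient conditions. The bound in [16] requires $n$ of order $s\log p_1$ times the largest kurtosis of a polynomial in the model. For normal covariates, hypercontractivity bounds this kurtosis by $9^D$. At $D=\log_2s$ this leads to about $s^{4.17}\log p_1$ observations. We are not aware of an earlier sharp exponent for this problem. This paper makes two contributions.

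First, we locate the threshold for the RE condition, up to a factor $s^{o(1)}$. Theorem 3.1 does so for independent covariates with any common unbounded law having more than two moments, and for every order proportional to $\log s$. Theorem 3.2 gives the worst case over correlated normal designs.

The mechanism is easiest to see for independent normal covariates and $s=2^D$. The product $X_{i1}\cdots X_{iD}$ takes almost all of its second moment from a fraction of about $s^{-1.0526}$ of the observations. We show that a hierarchical model chosen after seeing the data can reproduce prescribed values on nearly $s\log p$ observations, using coefficients of negligible size. The product can thus be cancelled until $ns^{-1.0526}$ exceeds $s\log p$. A sharp entropy inequality shows that no hierarchical polynomial is more concentrated than this product, which gives the matching sufficient condition.

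Second, we extend the rate of [23] to all orders. A convex hierarchical penalty attains it whenever $n$ is above the threshold (Corollary 3.1). For normal covariates and unrestricted order, Theorem 2.2 shows that the $\ell_2$ error of the same estimator deteriorates by a power of $s$ below the threshold, at a nonrandom $\beta$.

The closest related work is in approximation theory, where hierarchical supports are called lower or downward closed sets. Chkifa *et al.* [7, 8] and Cohen, Migliorati and Nobile [9] gave sufficient sample sizes for least squares and compressed sensing on such sets. Up to logarithmic and dimension factors, those in [7, 8] are $s^2$ for Legendre and $s^{\log_2 3}$ for Chebyshev polynomials. They come from supremum norms and do not apply to unbounded covariates; see Adcock [1] for a survey. Failures of the RE condition for other heavy-tailed designs are studied by Fu *et al.* [10].

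Section 2 defines the estimator and bounds its error. Section 3 gives the thresholds and states what remains open. Proofs are in Appendix A, and supporting results are in Appendices B and C.

## 2. A theory for penalized estimation with higher-order interactions

Call $S\subseteq\mathcal I$ *hierarchical* if it contains all subsets of its members. Let $\mathcal H_s$ be the class of hierarchical families with at most $s$ members. For $\theta\in\mathbb R^{p_1}$, write $f_\theta(x)=\sum_A\theta_A\prod_{j\in A}x_j$, and let $\theta_J$ be $\theta$ with its coordinates outside $J$ set to zero. Expectations and $L_q$ norms of $f_\theta$ refer to a new covariate vector. For $y\in\mathbb R^n$, put $\|y\|_n=\|y\|_2/\sqrt n$. Let $w_A=\|\mathbb Z_A\|_n$, where $\mathbb Z_A$ is a column of $\mathbb Z$.

The quantities $n$, $p$ and $D$ depend on $s$, and throughout
$$p\ge s\to\infty,\qquad 1\le D\le\log_2s,\qquad D/\log s\to\delta\in[0,1/\log2]. \tag{2.1}$$
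There is no upper bound on $p$. The choice $D=\lfloor\log_2s\rfloor$ admits every hierarchical model with $s$ terms. The letters $c$ and $C$ denote positive constants that do not depend on $s$, and asymptotic inequalities are meant for large $s$. We use the following assumptions.

**(A1)** The support $S$ of $\beta$ belongs to $\mathcal H_s$.

**(A2)** The $X_{ij}$ are independent copies of a variable $\xi$ with a fixed law $\mu$, where $E\xi=0$, $E\xi^2=1$ and $E|\xi|^{q_0}<\infty$ for some $q_0>2$.

**(A3)** The errors are independent of each other and of the design. For some $\sigma>0$, they satisfy $Ee^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$.

Under (A2) the monomials are orthonormal, so $\|f_\theta\|_{L_2}=\|\theta\|_2$. Any failure of the RE condition is then caused by sampling alone.

The penalties in [23] add a group term to an $\ell_1$ term. The direct extension of their group term to order $D$ counts a single coefficient about $2^D$ times. We use instead the norm
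$$\Omega(\theta)=\frac12\min_\tau\sum_{A\in\mathcal I}\Big(\frac{\theta_A^2}{\tau_A}+\tau_A\Big).$$
The minimum is over $\tau\ge0$ with $\tau_A\ge\tau_B$ whenever $A\subseteq B$, with $0/0=0$ and $x/0=\infty$ for $x>0$. Norms of this kind are due to Micchelli, Morales and Pontil [14] and Obozinski and Bach [15]. Let $\hat\beta$ be any minimizer of
$$\frac12\|\mathbb Y-\mathbb Z\theta\|_n^2+\lambda P_e(\theta),\qquad P_e(\theta)=\Omega(\theta)+\sum_Aw_A|\theta_A|, \tag{2.2}$$
and let $v=\hat\beta-\beta$. With $\lambda_0=4\sigma\sqrt{\log p_1/n}$, define the events
$$\mathcal A_0=\big\{|\mathbb Z_A^T\varepsilon|/n\le\lambda_0w_A/2\text{ for all }A\big\},\qquad \mathcal A_1=\Big\{\sum_{A\in S}w_A^2\le4s\Big\}.$$

**Proposition 2.1.** *Under (A3), $P(\mathcal A_0)\ge1-2/p_1$.*

Because of the weights $w_A$, this needs no relation between $n$ and $p$. The main requirement on the sample size comes from the next condition.

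**RE condition.** For a fixed $k_0\ge0$, the following quantity is bounded away from zero:
$$M(k_0,s)=\min_{J\in\mathcal H_s}\ \min\big\{\|\mathbb Z\theta\|_n:\ \|\theta\|_2=1,\ P_e(\theta_{J^c})\le k_0\sqrt s\big\}.$$

Here $M(0,s)$ is the smallest singular value of $\mathbb Z/\sqrt n$ over hierarchical models with at most $s$ terms. The intercept column shows that $M(k_0,s)\le M(0,s)\le1$. The RE constant of [3, 23] is also at most $M(0,s)$, so our negative results apply to it. The positive results concern the version above, which is the one that (2.2) needs.

**Theorem 2.1.** *Assume (A1), and let $\lambda\ge\lambda_0$. On $\mathcal A_0\cap\mathcal A_1$,*
$$\|v\|_2\le\frac{12\lambda\sqrt s}{M^2(12,s)},\qquad \|v\|_1\le P_e(v)\le\frac{144\lambda s}{M^2(12,s)}.$$

The proof follows the argument of [3, 23], and the constants do not depend on $D$. Together with Section 3, it yields a sharp transition for normal covariates. Put $\rho_*=(2-\gamma)/\log2$.

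**Theorem 2.2.** *Assume (A2) with $\xi\sim N(0,1)$, and (A3). Let $D=\lfloor\log_2s\rfloor$ and fix $\epsilon>0$.*

*(i) If $n\ge s^{\rho_*+\epsilon}\log p$ and $\lambda=\lambda_0$, then for any $\beta$ satisfying (A1), with probability tending to one,*
$$\|v\|_2\le50\,\sigma\sqrt{s\log p_1/n},\qquad \|v\|_1\le600\,\sigma s\sqrt{\log p_1/n}. \tag{2.3}$$

*(ii) If $n\le s^{\rho_*-\epsilon}\log p$, there is a nonrandom $\beta$ satisfying (A1) such that, with probability tending to one,*
$$\|v\|_2\ge s^c\,\sigma\sqrt{s\log p_1/n}\qquad\text{for all }\lambda\ge\lambda_0.$$

## 3. The RE condition

For a random variable $U$ with $EU^2=1$, let $\operatorname{Ent}(U)=E(U^2\log U^2)$. This entropy is large when the second moment of $U$ comes from a rare event. For $0\le t\le1$, define
$$g(t)=\max_\pm\operatorname{Ent}\big(\sqrt{1-t}\pm\sqrt t\,\xi\big).$$
Let $h(t)=-t\log t-(1-t)\log(1-t)$ for $0\le t\le1/2$, and $h(t)=\log2$ for $t\ge1/2$. Call a pair $a,b\ge0$ *admissible* if $g(t)\le ah(t)+bt$ on $[0,1]$, and put
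$$\alpha(\delta)=\inf\{a+b\delta:\ (a,b)\text{ admissible}\}. \tag{3.1}$$
To interpret this, consider a product of $k$ independent factors $\sqrt{1-t}\pm\sqrt t\,\xi$. With the better sign, its entropy is $kg(t)$. It is close to a hierarchical polynomial with about $e^{kh(t)}$ terms and order about $kt$. The first lemma shows that these products control all hierarchical polynomials.

**Lemma 3.1.** *Under (A2), there are constants $C_\mu,\eta_0>0$ such that $0\le g(t)\le C_\mu t$ and the following holds. If $(a,b)$ is admissible, $S\subseteq\mathcal I$ is hierarchical and $\theta$ is a unit vector supported in $S$, then*
$$E|f_\theta|^{2+2\eta}\le\big(|S|^ae^{(b+C_\mu\eta)D}\big)^\eta,\qquad 0<\eta\le\eta_0. \tag{3.2}$$
*In particular, $\operatorname{Ent}(f_\theta)\le a\log|S|+bD$.*

The proof adapts the tensorization method of Bonami [5] and Beckner [2]. Here the weights in the one-dimensional inequality depend on how $S$ splits along a coordinate. Supremum norm counterparts for bounded bases are in [7].

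The second lemma works in the other direction. It says that a sufficiently concentrated variable can be imitated, on the sample, by interactions of covariates that are independent of it.

**Lemma 3.2.** *Let $\delta>0$, and let $\xi$ be unbounded and satisfy the moment conditions in (A2). Suppose that $V\subseteq[p]$, $|V|\ge p/2$, and that the $X_{ij}$ with $j\in V$ are independent copies of $\xi$.*

*Let $\mathbb W\in\mathbb R^n$ be independent of these variables. Let its entries be independent copies of a product $W=\prod_{j=1}^kU_j$ of $k=O(\log s)$ independent factors, whose laws come from a fixed finite list. Assume*
$$EU_j^2=1,\qquad E|U_j|^{q_0}<\infty,\qquad \frac1{\log s}\sum_j\operatorname{Ent}(U_j)\to\kappa>0.$$

*If $n\le s^{1+\kappa-\epsilon}\log p$ for a fixed $\epsilon>0$, then with probability tending to one there is $\phi\in\mathbb R^{p_1}$ such that*
$$\|\mathbb W-\mathbb Z\phi\|_n^2+\sum_A(1+w_A^2)\phi_A^2\le s^{-c}. \tag{3.3}$$
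*Moreover, $\phi_\emptyset=0$ and $\phi$ is supported in a hierarchical family of at most $s/2$ subsets of $V$.*

The two lemmas meet at the same exponent. This is our main result.

**Theorem 3.1.** *Assume (A2), and fix $\epsilon>0$ and $k_0\ge0$.*

*(i) If $n\ge s^{1+\alpha(\delta)+\epsilon}\log p$, then $M(k_0,s)\ge1-s^{-c}$ with probability at least $1-p^{-s}$.*

*(ii) If $\xi$ is unbounded, $\delta>0$ and $n\le s^{1+\alpha(\delta)-\epsilon}\log p$, then $M(k_0,s)\le M(0,s)\le s^{-c}$ with probability tending to one.*

**Corollary 3.1.** *Assume (A1)–(A3). If $n\ge s^{1+\alpha(\delta)+\epsilon}\log p$ for a fixed $\epsilon>0$ and $\lambda=\lambda_0$, then (2.3) holds with probability tending to one.*

Since $(0,C_\mu)$ is admissible, $\alpha(0)=0$. Since $g(1/2)>0$, we have $\alpha(\delta)>0$ for $\delta>0$. For unbounded covariates, therefore, $s^{1+o(1)}\log p$ observations suffice for the RE condition exactly when $D=o(\log s)$. At the other end, the inequality $t\le h(t)/\log2$ gives
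$$\alpha(1/\log2)=\sup_{0<t\le1}g(t)/h(t). \tag{3.4}$$

**Proposition 3.1.** *If $\xi\sim N(0,1)$, then $1+\alpha(1/\log2)=\rho_*$, and $\alpha(\delta)/\delta\to2$ as $\delta\to0$.*

For independent normal covariates, Lemma 3.1 thus gives
$$\operatorname{Ent}(f_\theta)\le(2-\gamma-\log2)\log_2|S|.$$
Equality holds when $S$ consists of all subsets of a set $A$ and $f_\theta(x)=\prod_{j\in A}x_j$.

**Remark 3.1.** The threshold governs stable recovery by any method. Let $C^*$ be the infimum of the constants $C$ for which some map $\Delta$, possibly depending on $\mathbb Z$, satisfies
$$\|\Delta(\mathbb Z\beta+e)-\beta\|_2\le C\|e\|_n$$
for all $e\in\mathbb R^n$ and all $\beta$ obeying (A1). Such a map has $\Delta(0)=0$, so taking $e=-\mathbb Z\beta$ gives $C^*\ge1/M(0,s)$. Least squares over $\mathcal H_s$ gives $C^*\le2/M(0,2s)$. The proof of Theorem 3.1(i) also covers $M(0,2s)$. Hence, with probability tending to one, $C^*\le2+o(1)$ in case (i) and $C^*\ge s^c$ in case (ii).

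**Remark 3.2.** The exponent $\rho_*>2$ cannot be seen in any single model. Take normal covariates and a fixed $S\in\mathcal H_s$, and let $z=(Z_{1A})_{A\in S}$. The matrix $E(\|z\|_2^2zz^T)$ is diagonal. By Harris' correlation inequality, its entries satisfy
$$\sum_{B\in S}3^{|A\cap B|}\le|S|2^{|A|}\le s^2.$$
Hence $E(zz^T1\{\|z\|_2^2\le K\})\succeq(1-s^2/K)I$. By the matrix Chernoff bound (Tropp [21]), the smallest eigenvalue of the sample Gram matrix of this model tends to one in probability once $n/(s^2\log s)\to\infty$.

We now allow correlation. Let $X_i\sim N(0,\Sigma_x)$ with $\Sigma_x$ nonsingular. The monomials are no longer orthonormal, so we compare with the population norm:
$$M_\Sigma(s)=\min_{J\in\mathcal H_s}\ \min\big\{\|\mathbb Z\theta\|_n:\ \theta=\theta_J,\ \|f_\theta\|_{L_2}=1\big\}.$$

**Theorem 3.2.** *Fix $\epsilon>0$.*

*(i) For every nonsingular $\Sigma_x$, if $n\ge s^{1+2\delta+\epsilon}\log p$, then $M_\Sigma(s)\ge1-s^{-c}$ with probability at least $1-p^{-s}$.*

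*(ii) Let $\delta>0$. There are correlation matrices $\Sigma_x$, with eigenvalues in a fixed interval $[C^{-1},C]$, for which $n\le s^{1+2\delta-\epsilon}\log p$ implies $M_\Sigma(s)\le s^{-c}$ with probability tending to one.*

With unrestricted order, the worst-case exponent is $1+2/\log2=3.885\ldots$. It exceeds the exponent 3 obtained in [23] for two-way models, even though the main effects are well conditioned.

These results have several limits. They identify exponents, and the constants in Lemma 3.2 are too large to be informative for small $s$. Unboundedness cannot be dropped from Theorem 3.1(ii): for $\xi=\pm1$, a sample size of $s^{1+o(1)}\log p$ keeps $M(0,s)$ away from zero [8, Theorem 2.2]. We do not determine the threshold for general bounded laws. We also do not exclude that another estimator attains (2.3) below the threshold at each fixed $\beta$, with random errors. Finally, (2.2) has $p_1$ variables, and we make no claim about computing time.

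## Appendix A: Proofs of the main results

### A.1. Proof of Proposition 2.1

Given the design, $\mathbb Z_A^T\varepsilon/n$ is sub-Gaussian with variance proxy $\sigma^2w_A^2/n$. Its absolute value exceeds $\lambda_0w_A/2$ with probability at most $2p_1^{-2}$. Sum over $A$. ∎

### A.2. Proof of Theorem 2.1

On $\mathcal A_1$, the Cauchy–Schwarz inequality gives $\sum_{A\in S}w_A|v_A|\le2\sqrt s\|v\|_2$. Hence
$$\sum_Aw_A|\hat\beta_A|\ge\sum_Aw_A|\beta_A|+\sum_Aw_A|v_A|-4\sqrt s\|v\|_2.$$
Adding Lemma B.1(c), we obtain $P_e(\hat\beta)\ge P_e(\beta)+P_e(v)-6\sqrt s\|v\|_2$. On $\mathcal A_0$,
$$|\varepsilon^T\mathbb Z\theta|/n\le\lambda P_e(\theta)/2\qquad\text{for all }\theta. \tag{A.1}$$
Comparing the values of (2.2) at $\hat\beta$ and $\beta$ therefore gives
$$\|\mathbb Zv\|_n^2+\lambda P_e(v)\le12\lambda\sqrt s\|v\|_2.$$
In particular $P_e(v_{S^c})\le P_e(v)\le12\sqrt s\|v\|_2$, so $\|\mathbb Zv\|_n\ge M(12,s)\|v\|_2$. Both bounds follow, since $\|v\|_1\le\Omega(v)$. ∎

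### A.3. Proof of Theorem 2.2

This proof uses the results of Section 3, whose proofs do not depend on it. Part (i) follows from Corollary 3.1 and Proposition 3.1.

For (ii), let $A=[D]$. Define $\theta^0_A=1$, $\theta^0_B=1/s$ for $B\subsetneq A$, and $\theta^0_B=0$ otherwise. Then $E\|\mathbb Z\theta^0-\mathbb Z_A\|_n^2\le1/s$.

Apply Lemma 3.2 with $\mathbb W=\mathbb Z_A$, $V=[p]\setminus A$ and $\kappa=g(1)/\log2=\rho_*-1$. By Markov's inequality, Lemma B.1(a) and the Cauchy–Schwarz inequality, there is $c>0$ such that, with probability tending to one,
$$\|\mathbb Z(\theta^0-\phi)\|_n\le s^{-c},\qquad P_e(\phi)\le s^{1/2-c}.$$
Take $\beta=\Gamma\theta^0$ with $\Gamma=s^{1/2+c}\lambda_0$. This vector is nonrandom and satisfies (A1).

Up to an additive constant, the objective (2.2) equals
$$Q(\theta)=\tfrac12\|\mathbb Z(\theta-\beta)\|_n^2-\varepsilon^T\mathbb Z\theta/n+\lambda P_e(\theta).$$
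On $\mathcal A_0$, inequality (A.1) gives, for every $\lambda\ge\lambda_0$,
$$\tfrac12\lambda P_e(\hat\beta)\le Q(\hat\beta)\le Q(\Gamma\phi)\le\tfrac12\Gamma^2s^{-2c}+\tfrac32\lambda\Gamma s^{1/2-c}.$$
Thus $P_e(\hat\beta)\le4\Gamma s^{1/2-c}$. By Lemma B.1(a), $P_e(\hat\beta)\ge\sqrt{s/2}\,|\hat\beta_A|$, so $|\hat\beta_A|\le6\Gamma s^{-c}$. Since $\beta_A=\Gamma$, we conclude that $\|v\|_2\ge\Gamma/2$. ∎

### A.4. Proof of Lemma 3.1

*Step 1. One variable.* Let $U=\sqrt{1-t}\pm\sqrt t\,\xi$ and $\eta_0=(q_0-2)/4$. Consider the functions
$$y^2\log y^2-y^2+1\qquad\text{and}\qquad y^2(\log y^2)^2\max(1,|y|^{2\eta_0}).$$
They are continuous, vanish to second order at $|y|=1$, and are $o(|y|^{q_0})$ at infinity. Both are therefore at most $C\big(\big||y|-1\big|^2+\big||y|-1\big|^{q_0}\big)$. As $\big||U|-1\big|\le\sqrt t(1+|\xi|)$, their expectations at $y=U$ are at most $C_\mu t$.

The first function is nonnegative, which gives $0\le g(t)\le C_\mu t$. For the second, use $e^x\le1+x+x^2\max(1,e^x)$ with $x=\eta\log U^2$. Writing $b'=b+C_\mu\eta$, we obtain
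$$E|U|^{2+2\eta}\le1+\eta g(t)+C_\mu\eta^2t\le\exp\big(\eta[ah(t)+b't]\big).$$

*Step 2. A weighted form.* For $0<u\le1/2$,
$$h(t)\le-(1-t)\log(1-u)-t\log u.$$
For $t\le1/2$ this is Gibbs' inequality. For $t\ge1/2$ it follows because the right-hand side is nondecreasing in $t$.

Put $q=2+2\eta$ and $\chi=\eta/(1+\eta)$. Step 1 and convexity of the exponential give
$$\|U\|_{L_q}^2\le(1-t)(1-u)^{-a\chi}+te^{b'\chi}u^{-a\chi}.$$
By homogeneity, for all real $y_0,y_1$,
$$\|y_0+y_1\xi\|_{L_q}^2\le(1-u)^{-a\chi}y_0^2+e^{b'\chi}u^{-a\chi}y_1^2. \tag{A.2}$$

*Step 3. Induction.* We show, by induction on the number of variables occurring in $S$, that every $\theta$ supported in $S$ satisfies
$$\|f_\theta\|_{L_q}^2\le|S|^{a\chi}\sum_Ae^{b'\chi|A|}\theta_A^2. \tag{A.3}$$
This is clear for $S=\{\emptyset\}$. Otherwise pick a variable $j$ occurring in $S$, and let
$$S_0=\{A\in S:j\notin A\},\qquad S_1=\{A\setminus\{j\}:j\in A\in S\}.$$
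Both families are hierarchical, and hierarchy of $S$ gives $S_1\subseteq S_0$. Hence $u=|S_1|/|S|\le1/2$ and $|S_0|=(1-u)|S|$.

Write $f_\theta=f_0+x_jf_1$, where the coefficients of $f_0$ and $f_1$ are supported in $S_0$ and $S_1$. Apply (A.2) conditionally on the other variables, and then the triangle inequality in $L_{q/2}$. This yields
$$\|f_\theta\|_{L_q}^2\le(1-u)^{-a\chi}\|f_0\|_{L_q}^2+e^{b'\chi}u^{-a\chi}\|f_1\|_{L_q}^2.$$
The induction hypothesis for $S_0$ and $S_1$ now gives (A.3).

Using $|A|\le D$ and raising (A.3) to the power $1+\eta$ proves (3.2). Differentiating at $\eta=0$, where both sides equal one, gives the entropy bound. ∎

### A.5. Proof of Lemma 3.2

Fix $0<\zeta<\min(\epsilon/10,\,1/8,\,\delta\log2)$.

*Step 1. Few observations matter.* Under the probability measure $W^2dP$, the variables $\log U_j^2$ are independent with means $\operatorname{Ent}(U_j)$. Their moment generating functions are uniformly bounded near zero. Since $k=O(\log s)$, Chernoff's bound gives
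$$E\big(W^21\{W^2\notin[s^{\kappa-\zeta},s^{\kappa+\zeta}]\}\big)\le s^{-c}.$$
Let $T=\{i:s^{\kappa-\zeta}\le W_i^2\le s^{\kappa+\zeta}\}$ and $W_i'=W_i1\{i\in T\}$. Then $E|T|\le ns^{-\kappa+\zeta}$. By Markov's inequality, with probability tending to one,
$$\|\mathbb W-\mathbb W'\|_n^2\le s^{-c/2},\qquad |T|\le ns^{-\kappa+2\zeta}.$$
We condition on such a $\mathbb W$. If $T$ is empty, take $\phi=0$. Otherwise put $F=s^{(\kappa+\zeta)/2}$, so that
$$|W_i'|\le F,\qquad |T|F^2/n\le s^{3\zeta},\qquad |T|\le s^{1-8\zeta}\log p. \tag{A.4}$$

*Step 2. Two changes of measure.* As $\xi$ is unbounded, there is a constant $L$ with $2\zeta\log_2L\ge\kappa+2$ such that one of the intervals $I=[L,2L]$ and $I=[-2L,-L]$ has $\mu(I)>0$. Let $\bar x$ be the mean of $\mu(\cdot\mid I)$. Then $|\bar x|\ge L$, and the second moment of this law is at most $2L|\bar x|\le2\bar x^2$.

Next let $\psi(x)=1\{x>0\}-P(\xi>0)$ and $c_0=E\xi\psi(\xi)>0$. For $i\in T$, define the probability measure
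$$\mu_i(dx)=\big(1+\psi(x)W_i'/F\big)\,\mu(dx).$$
It has mean $c_0W_i'/F$ and second moment at most 2. The densities of $\mu(\cdot\mid I)$ and $\mu_i$ with respect to $\mu$ are at most $C_0=\max(2,1/\mu(I))$.

*Step 3. Selecting covariates.* Put
$$m=\lfloor\zeta\log p/\log C_0\rfloor,\qquad d=\lfloor\zeta\log_2s\rfloor,\qquad R=\lceil s^{5\zeta}\rceil.$$
Note that $d+1\le D$. Split $T$ into groups $T_1,\ldots,T_G$ of size at most $m$, with $G=\lceil|T|/m\rceil$. By (A.4), $G\le Cs^{1-8\zeta}$, and so
$$GR\,2^{d+1}\le Cs^{1-2\zeta}. \tag{A.5}$$

For each $l\le G$ and $r\le R$ we want $d+1$ columns with independent entries, distributed as follows:

- in rows $i\notin T_l$, all entries have law $\mu$;
- in rows $i\in T_l$, the first $d$ columns have law $\mu(\cdot\mid I)$ and the last has law $\mu_i$.

We find these among the observed columns by rejection sampling. Extend the columns indexed by $V$ to an infinite independent sequence with law $\mu^{\otimes n}$, and examine them in order. Each desired law $Q$ has $dQ/d\mu^{\otimes n}\le C_0^m$. Using auxiliary randomness, accept the current column $x$ with probability $C_0^{-m}(dQ/d\mu^{\otimes n})(x)$. After an acceptance, move on to the next desired law.

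The accepted columns are independent and have exactly the desired laws. Each takes $C_0^m\le p^\zeta$ trials on average. By (A.5) and $s\le p$, the expected total number of trials is at most $Cp^{1-\zeta}$. Hence, with probability tending to one, only columns indexed by $V$ are used. The moments below are computed for the infinite sequence, without conditioning on this event.

*Step 4. The imitation.* Let $A(l,r)$ be the set of $d+1$ indices selected for $(l,r)$. Put $\phi_{A(l,r)}=\varphi=F/(c_0\bar x^dR)$, and set all other coordinates of $\phi$ to zero. By (A.5), the sets $A(l,r)$ have at most $s/2$ subsets in total.

For each $i$, the variables $Z_{iA(l,r)}$ are independent across $(l,r)$. If $i\notin T_l$, they have mean zero and second moment one. If $i\in T_l$, they have mean $c_0\bar x^dW_i'/F$ and second moment at most $2^{d+1}\bar x^{2d}$. Therefore $E\,\mathbb Z\phi=\mathbb W'$. Bounding variances by second moments gives
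$$E\|\mathbb W'-\mathbb Z\phi\|_n^2\le E\sum_Aw_A^2\phi_A^2\le\frac{F^2G}{c_0^2\bar x^{2d}R}+\frac{2^{d+1}|T|F^2}{c_0^2nR}.$$

The first term on the right equals $\|\phi\|_2^2$. It is at most $Cs^{\zeta-1}$, because $G\le s$ and $\bar x^{2d}\ge L^{-2}s^{\kappa+2}$. The second term is at most $Cs^{\zeta+3\zeta-5\zeta}=Cs^{-\zeta}$ by (A.4). Markov's inequality and Step 1 now prove (3.3). ∎

### A.6. Proof of Theorem 3.1

Write $\alpha=\alpha(\delta)$. Steps 1–3 prove (i), and Step 4 proves (ii).

*Step 1. Truncation.* Fix an admissible pair with $a+b\delta\le\alpha+\epsilon/8$, and fix $0<\eta\le\eta_0$ with $C_\mu\eta/\log2\le\epsilon/8$. Put
$$\zeta=\frac{\epsilon}{8(1+a)},\qquad N=\lceil s^{1+\zeta}\rceil,\qquad K=s^{\alpha+\epsilon/2}.$$
Suppose that $\|\theta\|_2\le1$ and that $\theta$ is supported in a member of $\mathcal H_{2N}$. Lemma 3.1 gives
$$E\big(f_\theta^21\{f_\theta^2>K\}\big)\le\big((2N)^ae^{(b+C_\mu\eta)D}/K\big)^\eta\le s^{-\eta\epsilon/8+o(1)}. \tag{A.6}$$
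Define $\Phi(\theta)=\|\min(|f_\theta|,\sqrt K)\|_{L_2}$ on $\mathbb R^{p_1}$. This function is 1-Lipschitz for $\|\cdot\|_2$. For the vectors covered by (A.6), we have $\Phi(\theta)\ge\|\theta\|_2-s^{-c}$.

*Step 2. Sparse vectors.* The ratio $\log(np_1)/n$ decreases in $n$. At $n=s^{1+\alpha+\epsilon}\log p$ we have $\log(np_1)\le C\log s\log p$. Hence $KN\log(np_1)/n\le s^{-3\epsilon/8+o(1)}$. By Lemma B.2, with probability at least $1-p^{-s}$,
$$\|\mathbb Z\theta\|_n\ge\Phi(\theta)-s^{-\epsilon/8} \tag{A.7}$$
for all $\theta$ with at most $2N$ nonzero coordinates. With Step 1, this already gives $M(0,2s)\ge1-s^{-c}$.

*Step 3. The cone.* Work on the event (A.7). Let $\|\theta\|_2=1$ and $J\in\mathcal H_s$, and suppose that $u=\theta_{J^c}$ has $P_e(u)\le k_0\sqrt s$. Put $r=k_0\sqrt{s/N}\le k_0s^{-\zeta/2}$. We approximate $\theta$ in two ways.

First, Lemma B.1(b) gives $T\in\mathcal H_N$ with $\|u_{T^c}\|_2\le r$. The vector $\theta'=\theta_{J\cup T}$ is covered by (A.6), and $\|\theta-\theta'\|_2\le r$. Thus $\Phi(\theta)\ge1-2r-s^{-c}$.

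Second, we use Maurey's sampling argument, as in [13, 16]. Let $H=\sum_A(1+w_A)|u_A|\le P_e(u)$. If $H>0$, consider the random vector that equals
$$\frac{H\operatorname{sign}(u_A)}{1+w_A}\,e_A\qquad\text{with probability }\frac{(1+w_A)|u_A|}{H},$$
where $e_A$ is a coordinate vector. Its mean is $u$. Its length in the Euclidean norm $(\|\cdot\|_2^2+\|\mathbb Z\cdot\|_n^2)^{1/2}$ is at most $H$. Some realization $u''$ of the average of $N$ independent copies therefore satisfies
$$\|u-u''\|_2^2+\|\mathbb Z(u-u'')\|_n^2\le H^2/N\le r^2.$$
If $H=0$, take $u''=0$.

The vector $\theta''=\theta_J+u''$ has at most $2N$ nonzero coordinates. By (A.7),
$$\|\mathbb Z\theta\|_n\ge\Phi(\theta'')-s^{-\epsilon/8}-r\ge1-4r-s^{-c}-s^{-\epsilon/8}.$$
This proves (i).

*Step 4. A bad direction.* By Lemma B.3, there are finitely many $m_l>0$ and $t_l\in(0,1]$ with
$$\sum_lm_lh(t_l)<1,\qquad \sum_lm_lt_l<\delta,\qquad \kappa:=\sum_lm_lg(t_l)>\max(\alpha-\epsilon/2,0).$$
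Take disjoint sets $V_l\subseteq[p]$ of sizes $k_l=\lfloor m_l\log s\rfloor$. With the signs that attain $g(t_l)$, let
$$W_i=\prod_l\prod_{j\in V_l}\big(\sqrt{1-t_l}\pm\sqrt{t_l}\,X_{ij}\big).$$
For a small fixed $\zeta'>0$, let $S_0$ consist of the sets $A\subseteq\bigcup_lV_l$ with $|A\cap V_l|\le(t_l+\zeta')k_l$ for all $l$. This family is hierarchical, and its members have size at most $D$. The entropy bound for binomial sums gives
$$|S_0|\le\exp\Big(\sum_lk_lh(t_l+\zeta')\Big)\le s/2.$$

Expand $W_i$ in monomials, and let $\theta^0$ keep the coefficients indexed by $S_0$. The squared coefficients of $W_i$ form the law of a random set that contains each $j\in V_l$ independently with probability $t_l$. By Hoeffding's inequality,
$$E\|\mathbb W-\mathbb Z\theta^0\|_n^2=1-\|\theta^0\|_2^2\le\sum_le^{-2\zeta'^2k_l}\le s^{-c}.$$

Since $n\le s^{1+\kappa-\epsilon/2}\log p$, Lemma 3.2 applies with $V=[p]\setminus\bigcup_lV_l$ and supplies $\phi$. The vector $\theta=\theta^0-\phi$ is supported in a member of $\mathcal H_s$. The supports of $\theta^0$ and $\phi$ are disjoint, so $\|\theta\|_2\ge\|\theta^0\|_2\ge1/2$. Finally, $\|\mathbb Z\theta\|_n\le s^{-c}$ with probability tending to one, for a smaller $c$. This proves (ii). ∎

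### A.7. Proof of Corollary 3.1

For $A\in S$, split $Z_{iA}^2$ at the level $K$ of Section A.6. The part below $K$ has variance at most $K$, and (A.6) bounds the mean of the remainder. Hence
$$E|w_A^2-1|\le\sqrt{K/n}+2s^{-c}\to0,$$
uniformly in $A\in S$. Markov's inequality gives $P(\mathcal A_1)\to1$. Now combine Proposition 2.1, Theorem 2.1 and Theorem 3.1(i). ∎

### A.8. Proof of Proposition 3.1

*Step 1. A formula for $g'$.* For $0<t\le1$, let $m=\sqrt{(1-t)/t}$, $U=m+\xi$ and $\Lambda(m)=E\log U^2$. The function $\Lambda$ is smooth, with $\Lambda'(m)=E(\xi\log U^2)$ and $\Lambda'(0)=0$. Thus $E(U\log U^2)=m\Lambda+\Lambda'$.

The derivative of the left-hand side in $m$ is $\Lambda+2$. Hence $\Lambda''+m\Lambda'=2$, and
$$\Lambda'(m)=2m\int_0^1e^{-m^2(1-y^2)/2}\,dy.$$
Gaussian integration by parts gives $E(U^2\log U^2)=m(m\Lambda+\Lambda')+\Lambda+2$. It follows that
$$g=\Lambda+\frac{2+m\Lambda'}{1+m^2}-\log(1+m^2),\qquad \frac{dg}{dm}=\frac{2\Lambda'-4m}{(1+m^2)^2}.$$
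Since $dt/dm=-2m/(1+m^2)^2$,
$$g'(t)=2\int_0^1\big(1-e^{-m^2(1-y^2)/2}\big)\,dy. \tag{A.8}$$
So $g$ is increasing, $g(t)\le2t$, and $g(t)/t\to2$ as $t\to0$. Also,
$$g(1)=2+E\log\xi^2=2-\gamma-\log2=0.7296\ldots.$$

*Step 2. The supremum in (3.4).* For $t\ge1/2$, the ratio $g/h$ is largest at $t=1$, where it equals $\rho_*-1>1.052$.

In this range $m\le1$. Using $1-e^{-z}\ge3z/4$ for $0\le z\le1/2$ in (A.8), we get $g'(t)\ge(1-t)/(2t)$. Therefore
$$g(1/2)\le g(1)-\tfrac12\big(\log2-\tfrac12\big)<\tfrac23.$$
For $1/3\le t\le1/2$, this gives $g(t)/h(t)\le2/(3h(1/3))<1.048$. For $t\le1/3$ the same bound holds, because $g(t)\le2t$ and, by concavity, $h(t)\ge3t\,h(1/3)$. The supremum is thus $\rho_*-1$.

*Step 3. Small $\delta$.* The pair $(0,2)$ is admissible, so $\alpha(\delta)\le2\delta$. If $\delta\le t/h(t)$, every admissible pair satisfies
$$a+b\delta\ge\delta\,\frac{ah(t)+bt}{t}\ge\delta\,\frac{g(t)}t.$$
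Let $\delta\to0$ and then $t\to0$. ∎

### A.9. Proof of Theorem 3.2

*Step 1. Part (i).* Let $\|f_\theta\|_{L_2}=1$ and $K=s^{2\delta+\epsilon/2}$. By Proposition C.2,
$$E|f_\theta|^{2+2\eta}\le(1+2\eta)^{(1+\eta)D}\le e^{2\eta(1+\eta)D}.$$
For a small fixed $\eta$, this gives $E(f_\theta^21\{f_\theta^2>K\})\le s^{-c}$. As in Section A.6, $Ks\log(np_1)/n\le s^{-c}$. Lemma B.2 with $m=s$ proves (i).

*Step 2. A concentrated polynomial in one variable.* In this step and the next, $\xi,\xi_0,\xi_1,\ldots$ are independent standard normal. Fix a small $\zeta>0$. For an integer $m$, put $u=\sqrt{(1-\zeta)m}$ and $\mathcal E(x)=e^{ux-u^2}$.

The squared coefficients of $\mathcal E$ in the orthonormal Hermite basis form a Poisson law with mean $u^2$. Let $H$ be the projection of $\mathcal E$ onto polynomials of degree at most $m$, normalized in $L_2$. Then $\|H-\mathcal E\|_{L_2}\to0$ as $m\to\infty$.

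Under $\mathcal E(\xi)^2dP$, the variable $\xi$ is $N(2u,1)$. The event $G=\{\xi>2(1-\zeta)u\}$ therefore satisfies
$$E\big(H(\xi)^21_G\big)\to1,\qquad P(G)\le e^{-2(1-\zeta)^3m}.$$
Jensen's inequality on $G$ and on its complement gives
$$\operatorname{Ent}(H(\xi))\ge E\big(H(\xi)^21_G\big)\log\frac1{P(G)}-\log2.$$
We can thus fix $\zeta$ and $m$ so that $\operatorname{Ent}(H(\xi))>m\max\{2-\epsilon/(2\delta),0\}$.

*Step 3. Part (ii).* Write $H(x)=\sum_{j=0}^mc_jx^j$. For $0<r<1$, let $\xi_j'=\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_j$. Let $U$ be the multilinear polynomial $\sum_jc_j\xi_1'\cdots\xi_j'$, normalized in $L_2$. As $r\to1$, $U\to H(\xi_0)$ in $L_4$, so the entropies converge. Fix $r<1$ with
$$\kappa:=\delta\operatorname{Ent}(U)/m>\max(2\delta-\epsilon/2,0).$$

Let the covariate vector consist of $k=\lfloor(D-1)/m\rfloor$ independent copies of $(\xi_1',\ldots,\xi_m')$, followed by independent standard normal variables indexed by a set $V$. The eigenvalues of $\Sigma_x$ lie in $[1-r,m]$.

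The product $W$ of the $k$ corresponding copies of $U$ equals $f_{\theta^0}$ for some $\theta^0$. This vector is supported on the subsets of $[km]$, of which there are $2^{km}\le s/2$. Lemma 3.2 gives $\phi$ with $\|\mathbb Z(\theta^0-\phi)\|_n\le s^{-c}$. At a new covariate vector, $f_\phi$ has mean zero and is independent of $f_{\theta^0}$. Hence $\|f_{\theta^0-\phi}\|_{L_2}\ge1$, which proves (ii). ∎

## Appendix B: Some auxiliary results

### B.1. On the norm $\Omega$

**Lemma B.1.** *The function $\Omega$ is a norm and is nondecreasing in each $|\theta_A|$. It has the following properties.*

*(a) $\Omega(\theta)\ge\|\theta\|_1$, and $\Omega(\theta)\ge2^{|A|/2}|\theta_A|$ for every $A$. If $\theta$ is supported in $S\in\mathcal H_s$, then $\Omega(\theta)\le\sqrt s\|\theta\|_2$.*

*(b) For every $\theta$ and every integer $N\ge1$, there is $T\in\mathcal H_N$ with $\|\theta_{T^c}\|_2\le\Omega(\theta)/\sqrt N$.*

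*(c) If $\beta$ is supported in $S\in\mathcal H_s$, then $\Omega(\beta+v)\ge\Omega(\beta)+\Omega(v)-2\sqrt s\|v\|_2$ for every $v$.*

**Proof.** The sum defining $\Omega$ is jointly convex, lower semicontinuous and homogeneous in $(\theta,\tau)$, and it is coercive in $\tau$. The minimum is therefore attained, and $\Omega$ is convex and absolutely homogeneous. Monotonicity is clear.

(a) The first bound is the arithmetic–geometric mean inequality. The second follows in the same way from $\sum_B\tau_B\ge2^{|A|}\tau_A$. For the third, take $\tau=\|\theta\|_2/\sqrt s$ on $S$ and zero elsewhere.

(b) Let $\theta\ne0$ and let $\tau$ be optimal. Optimality under rescaling of $\tau$ gives $\sum_A\tau_A=\sum_A\theta_A^2/\tau_A=\Omega(\theta)$. The family $T=\{A:\tau_A>\Omega(\theta)/N\}$ is hierarchical and has at most $N$ members. Moreover,
$$\|\theta_{T^c}\|_2^2\le\frac{\Omega(\theta)}N\sum_A\frac{\theta_A^2}{\tau_A}=\frac{\Omega(\theta)^2}N.$$

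(c) Let $\Omega_J$ be the seminorm obtained by restricting the sum and the constraints to $J$. Extending $\tau$ by zero shows that $\Omega_S(\beta)\ge\Omega(\beta)$, and a constant $\tau$ shows that $\Omega_S(v)\le\sqrt s\|v\|_2$. Dropping the constraints that link $S$ to $S^c$, we get
$$\Omega(\beta+v)\ge\Omega_S(\beta+v)+\Omega_{S^c}(v)\ge\Omega(\beta)-\sqrt s\|v\|_2+\Omega_{S^c}(v).$$
Now let $\tau$ be optimal for $\Omega_{S^c}(v)$, and let $y>0$. The vector equal to $y$ on $S$ and to $\min(\tau_A,y)$ on $S^c$ satisfies all the constraints. Hence
$$\Omega(v)\le\tfrac12\big(\|v\|_2^2/y+sy\big)+\Omega_{S^c}(v).$$
Optimizing over $y$ gives $\Omega_{S^c}(v)\ge\Omega(v)-\sqrt s\|v\|_2$. ∎

### B.2. A uniform lower bound for sparse vectors

The use of Vapnik–Chervonenkis classes in the next lemma follows the small-ball method of Koltchinskii and Mendelson [12] and Lecué and Mendelson [13].

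**Lemma B.2.** *Let the $X_i$ be i.i.d. with any law, let $m\ge1$ be an integer and let $K>0$. With probability at least $1-p_1^{-m}$, every $\theta$ with at most $m$ nonzero coordinates satisfies*
$$\|\mathbb Z\theta\|_n\ge\big\|\min(|f_\theta|,\sqrt K)\big\|_{L_2}-C\sqrt{Km\log(np_1)/n},$$
*where $C$ is an absolute constant.*

**Proof.** Consider the sets $\{x:f_\theta(x)^2>y\}$ for such $\theta$ and $y>0$. There are at most $p_1^m$ maximal supports. For each, the sets are preimages of unions of two half-spaces in dimension at most $m$. By Sauer's lemma, the shatter coefficient on $2n$ points is at most $p_1^m(2n+1)^{2(m+1)}$.

Let $P_n$ be the empirical measure and $\Delta=Cm\log(np_1)/n$. By Proposition C.1, with the stated probability,
$$P(f_\theta^2>y)-P_n(f_\theta^2>y)\le\sqrt{\Delta\,P(f_\theta^2>y)}\qquad\text{for all such }\theta\text{ and }y.$$
Let $\Phi$ and $\Phi_n$ be the population and empirical $L_2$ norms of $\min(|f_\theta|,\sqrt K)$. Integrating over $0<y<K$ and applying the Cauchy–Schwarz inequality gives $\Phi^2-\Phi_n^2\le\sqrt{K\Delta}\,\Phi$. Hence $\|\mathbb Z\theta\|_n\ge\Phi_n\ge\Phi-\sqrt{K\Delta}$. ∎

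### B.3. A dual description of the exponent

**Lemma B.3.** *Let $\delta>0$ and $0\le\alpha_1<\alpha(\delta)$. There are finitely many $m_l>0$ and $t_l\in(0,1]$ such that*
$$\sum_lm_lh(t_l)<1,\qquad \sum_lm_lt_l<\delta,\qquad \sum_lm_lg(t_l)>\alpha_1.$$

**Proof.** For $x,y\ge0$, let $\Psi(x,y)$ be the supremum of $\sum_lm_lg(t_l)$ over finite families with $\sum_lm_lh(t_l)\le x$ and $\sum_lm_lt_l\le y$. By Lemma 3.1, $0\le\Psi(x,y)\le C_\mu y$. The function $\Psi$ is nondecreasing, positively homogeneous and superadditive, hence concave.

It therefore has a supergradient $(a,b)$ at the interior point $(1,\delta)$, with $a,b\ge0$. By homogeneity, $\Psi(1,\delta)=a+b\delta$ and $\Psi(x,y)\le ax+by$ everywhere. In particular,
$$g(t)\le\Psi(h(t),t)\le ah(t)+bt.$$
So $(a,b)$ is admissible and $\Psi(1,\delta)\ge\alpha(\delta)$. Choose a family with value above $\alpha_1$, and decrease the $m_l$ slightly to make both constraints strict. ∎

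## Appendix C: Two standard inequalities

The first result is the relative deviation bound of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi [6, Theorem 5.1]. The second is a consequence of Nelson's hypercontractivity theorem; see Janson [11, Chapter 5].

**Proposition C.1.** *Let $\mathcal C$ be a suitably measurable class of sets with shatter coefficient $\mathbb S(2n)$ on $2n$ points. Let $P_n$ be the empirical measure of $n$ independent observations from $P$. For $0<u<1$, with probability at least $1-u$, every $G\in\mathcal C$ satisfies*
$$P(G)-P_n(G)\le2\sqrt{P(G)\,\frac{\log\mathbb S(2n)+\log(4/u)}n}.$$

**Proposition C.2.** *If $f$ is a polynomial of degree at most $D$ in jointly normal variables, then $\|f\|_{L_q}\le(q-1)^{D/2}\|f\|_{L_2}$ for every $q\ge2$.*
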